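\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ec}{\mathcal{E}_{\mathrm{cons}}}
\newcommand{\Enc}{E_{n,\mathrm{cons}}}

\title{A short proof of $\Gamma$-convergence for the non-local gradient based infinity Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorems of Gan, Liu, Li and Shi for their infinity Laplacian method of interpolation on point clouds. The discrete functional is the maximum over the cloud of a weighted $p$-average of difference quotients, with finitely many prescribed values. It $\Gamma$-converges in $L^\infty$ to a multiple of $\|\nabla u\|_\infty$ with the same constraint, and bounded sequences of almost minimizers have subsequences converging to minimizers. We assume that the cloud lies on a compact $C^1$ manifold, possibly with boundary, and is equidistributed below the interaction length, and that the kernel is nonzero, continuous, non-increasing and compactly supported. The liminf inequality and compactness both follow from one non-local mean value inequality, whose proof uses only Fubini's theorem and H\"older's inequality. Domains and manifolds are treated by the same argument.
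\end{abstract}

\section{Introduction}

Let $\M_n$ be a finite set of points sampling a $k$-dimensional manifold $\M\subset\R^d$, and suppose that labels $g$ are known on a small subset $\cO\subset\M_n$. Graph-based semi-supervised learning extends $g$ to $\M_n$ by minimizing a functional that penalizes differences between nearby points. Given weights $w_{xy}$ that vanish beyond a distance of order $s_n$, a standard choice is
\[
\sum_{x,y\in\M_n}w_{xy}|u(x)-u(y)|^p .
\]
Its continuum limit was found by Garc\'ia Trillos and Slep\v{c}ev \cite{GTS16} for $p=1$ and by Slep\v{c}ev and Thorpe \cite{ST} for $p>1$. Unless $p$ exceeds the dimension, the labels are lost in the limit. They are retained by the Lipschitz learning functional
\[
\max_{x,y\in\M_n}w_{xy}|u(x)-u(y)|,
\]
whose $\Gamma$-limit was identified by Roith and Bungert \cite{RB}. Gan, Liu, Li and Shi \cite{GLLS} based their infinity Laplacian method on the mixed functional
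\begin{equation}\label{eq:mixed}
\max_{x\in\M_n}\sum_{y\in\M_n}w_{xy}|u(x)-u(y)|^p .
\end{equation}
Their main theorems say that, after normalization, the $p$-th root of \eqref{eq:mixed} $\Gamma$-converges to a multiple of $\|\nabla_\M u\|_\infty$, and that bounded sequences of almost minimizers converge along subsequences. They are stated for random samples of bounded $C^2$ domains and of compact smooth manifolds, with a Lipschitz kernel in the second case.

The argument in \cite{GLLS}, the only one we know for these theorems, follows the scheme of \cite{GTS16,RB}. A $\Gamma$-convergence theorem for non-local continuum functionals is obtained first, using weak-$*$ compactness, duality and Sobolev extension, and is then transferred to the cloud. Compactness is a separate chaining argument that rests on geometric properties of $C^2$ domains. For manifolds, two more auxiliary functionals are introduced and the $\Gamma$-limits on coordinate patches are glued.

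In this paper we replace that scheme by a direct estimate. If $E_n$ is the normalized functional and $\kappa$ is the constant in its limit, then for $\theta>1$ and large $n$ every function $u$ on the cloud satisfies
\begin{equation}\label{eq:idea}
\kappa\,|u(x)-u(y)|\le \theta\,E_n(u)\,\bigl(|x-y|+Cs_n\bigr)
\end{equation}
near any given interior point of $\M$. After a reflection, the same proof gives \eqref{eq:idea} with $\theta=3$ near a boundary point. Compactness is then the Arzel\`a--Ascoli argument, and the liminf inequality is the limit of \eqref{eq:idea}. The limsup inequality follows from smooth approximation and a first-order Taylor expansion. This last step also repairs the recovery sequence of \cite{GLLS}, which fails for some Lipschitz functions (Remark~\ref{rem:cone}). The proof needs only a $C^1$ manifold and a continuous kernel, and it includes $p=1$.

To obtain \eqref{eq:idea} we average $u$ against a primitive of the kernel. This device comes from the work of Burago, Ivanov and Kurylev \cite[Section~5]{BIK} on quadratic energies, which was extended to general radial kernels in \cite{GGHS}. It also appears in the theory of non-local gradients \cite{BCM}. Our modification is to take the primitive only in the direction of $y-x$, with a weight that makes H\"older's inequality sharp for every $p$. Lipschitz estimates with an error of the size of the interaction length were proved for solutions of graph Poisson equations in \cite{CGL}, by a different method.

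Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} states and proves the theorems, and Section~\ref{sec:conclusion} concludes. The appendix gives an elementary construction of transportation maps for random samples.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\M\subset\R^d$ is a compact embedded $C^1$ submanifold of dimension $k\ge1$, possibly with boundary, and $\nu$ is the $k$-dimensional Hausdorff measure on $\M$. A bounded $C^1$ domain $\Omega$ is the case $\M=\overline\Omega$, $k=d$. All distances are Euclidean. We write $\mathcal L^k$ for Lebesgue measure and $B_r$ for the open ball of radius $r$ about $0$ in $\R^k$.

\subsection{$\Gamma$-Convergence}

\begin{definition}[see \cite{Braides}]
Functionals $F_n:X\to[0,\infty]$ on a metric space $X$ \emph{$\Gamma$-converge} to $F$ if the following hold for each $u\in X$.
\begin{enumerate}
\item[(1)] (liminf inequality) Every sequence $u_n\to u$ satisfies $\liminf_n F_n(u_n)\ge F(u)$.
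\item[(2)] (limsup inequality) Some sequence $u_n\to u$ satisfies $\limsup_n F_n(u_n)\le F(u)$.
\end{enumerate}
\end{definition}

\subsection{Transportation Map}\label{sec:transport}

As in \cite{GTS16,GLLS}, a function on the cloud is turned into a function on $\M$ by composing it with a map from $\M$ to the cloud. We use only two properties of these maps.

\begin{definition}
Let $\M_n\subset\M$ be finite sets and let $0<s_n\to0$. Borel maps $T_n:\M\to\M_n$ that fix each point of $\M_n$ are \emph{admissible} if
\begin{enumerate}
\item[(T1)] $\sup_{x\in\M}|T_n(x)-x|=o(s_n)$,
\item[(T2)] $\nu(T_n^{-1}(y))=(1+o(1))\,\nu(\M)/|\M_n|$, uniformly in $y\in\M_n$.
\end{enumerate}
\end{definition}

It is enough to have maps defined almost everywhere that satisfy (T2), and (T1) with an essential supremum. Indeed, a set of full measure is dense, so every point of $\M$ is then within $o(s_n)$ of $\M_n$. We may therefore redefine $T_n$ as a nearest point projection on $\M_n$ and on the exceptional null set.

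In \cite{GLLS}, the cloud consists of the labeled points and a strictly increasing number of i.i.d.\ uniform samples. The functionals there are defined by means of maps, taken from \cite{GTS15}, that almost surely satisfy $\|T_n-\mathrm{Id}\|_{L^\infty}=O(\delta_n)$, where
\[
\delta_n=\sqrt{\frac{\ln\ln n}{n}}\quad(k=1),\qquad
\delta_n=\frac{(\ln n)^{3/4}}{\sqrt n}\quad(k=2),\qquad
\delta_n=\Bigl(\frac{\ln n}{n}\Bigr)^{1/k}\quad(k\ge3).
\]
The hypothesis $\delta_n/s_n\to0$ of that paper therefore gives (T1). On a domain, (T2) holds with no error term. On a manifold, $\M$ is split up to a null set into finitely many fixed pieces $P$, and each $y\in\M_n\cap P$ receives a cell of measure $\nu(P)/|\M_n\cap P|$. (The pieces are understood to contain the labeled points, so that these have cells too.) Then (T2) is the strong law of large numbers. Hence \emph{the maps of \cite{GLLS} are admissible with probability one}. Proposition~\ref{prop:maps} shows, independently of \cite{GTS15}, that admissible maps exist for such samples.

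\subsection{Local Coordinates}

Let $x_0\in\M$ and $\lambda>1$. A \emph{$\lambda$-chart at $x_0$} is a $C^1$ diffeomorphism $\phi$ from $B_r\cap H$ onto a relatively open subset of $\M$ such that $\phi(0)=x_0$, $|D\phi(0)z|=|z|$ for all $z\in\R^k$, and
\[
\lambda^{-1}|a-b|\le|\phi(a)-\phi(b)|\le\lambda|a-b| .
\]
Here $H=\R^k$ if $x_0\notin\partial\M$, and $H$ is a closed half-space with $0\in\partial H$ otherwise. Such charts exist with arbitrarily small images: normalize the differential of any chart by a linear change of variables, and decrease $r$.

Since $B_r\cap H$ is convex, $W^{1,\infty}(\M)$ consists of the functions with a locally Lipschitz representative, and point values always refer to that representative. If $|\nabla_\M u|\le L$ almost everywhere, then $u\circ\phi$ is $\lambda L$-Lipschitz, so
\begin{equation}\label{eq:loclip}
|u(x)-u(y)|\le\lambda^2L|x-y|\qquad\text{on the image of any $\lambda$-chart.}
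\end{equation}

\section{Theoretical Analysis for Domains and Manifolds}\label{sec:main}

Fix $p\in[1,\infty)$, a finite set $\cO\subset\M$ and labels $g:\cO\to\R$. Let $\M_n\supset\cO$ be finite subsets of $\M$, let $0<s_n\to0$, and let $T_n$ be admissible. A \emph{kernel} is a function $\eta:[0,\infty)\to[0,\infty)$, not identically zero, such that
\begin{enumerate}
\item[(K1)] $\eta$ is continuous,
\item[(K2)] $\eta$ is non-increasing,
\item[(K3)] $\eta$ vanishes outside $[0,r_\eta]$ for some $r_\eta>0$.
\end{enumerate}
We put
\[
\eta_s(t)=s^{-k}\eta(t/s),\qquad
\sigma_\eta=\Bigl(\int_{\R^k}\eta(|z|)\,|z_1|^p\,dz\Bigr)^{1/p},\qquad
\kappa=\sigma_\eta\,\nu(\M)^{-1/p}.
\]
For a function $u$ defined at least on $\M_n$, the discrete functional is
\[
E_n(u)=\frac1{s_n}\max_{x\in\M_n}\Bigl(\frac1{|\M_n|}\sum_{y\in\M_n}\eta_{s_n}(|x-y|)\,|u(x)-u(y)|^p\Bigr)^{1/p}.
\]
The constrained functionals on $L^\infty(\M)$ are
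\begin{align*}
\Enc(u)&=\begin{cases}E_n(\tilde u)&\text{if $u=\tilde u\circ T_n$ with $\tilde u:\M_n\to\R$ and $\tilde u=g$ on $\cO$},\\ \infty&\text{otherwise},\end{cases}\\
\Ec(u)&=\begin{cases}\|\nabla_\M u\|_{L^\infty}&\text{if $u\in W^{1,\infty}(\M)$ and $u=g$ on $\cO$},\\ \infty&\text{otherwise}.\end{cases}
\end{align*}
By (T2), after discarding finitely many $n$, all cells $T_n^{-1}(y)$ have positive measure. Thus $u$ determines $\tilde u$. When $\Enc(u)<\infty$ we identify $u$ with the everywhere defined function $\tilde u\circ T_n$, so that $u=g$ on $\cO$ and $\sup|u|=\|u\|_{L^\infty}$.

\begin{theorem}[Discrete to continuum $\Gamma$-convergence]\label{thm:gamma}
Let $\M$ be a compact $C^1$ submanifold of $\R^d$, possibly with boundary. Let $1\le p<\infty$, let $\cO$ be finite, let $\eta\not\equiv0$ satisfy (K1)--(K3), and let the maps $T_n$ be admissible. Then $\Enc$ $\Gamma$-converges to $\kappa\,\Ec$ in $L^\infty(\M)$.
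\end{theorem}

\begin{theorem}[Convergence of minimizers]\label{thm:min}
Under the assumptions of Theorem~\ref{thm:gamma}, let $(u_n)$ be a bounded sequence in $L^\infty(\M)$ with $\Enc(u_n)-\inf\Enc\to0$. Then $(u_n)$ is relatively compact in $L^\infty(\M)$, each of its cluster points minimizes $\Ec$, and $\Enc(u_n)\to\kappa\min\Ec$.
\end{theorem}

\begin{remark}
Both statements are deterministic. By Section~\ref{sec:transport}, they contain the almost sure theorems of \cite{GLLS} for domains (Section~3 there) and for manifolds (Section~4 there), in the whole range $\delta_n\ll s_n\ll1$. The manifolds of \cite{GLLS} are called bounded, but are treated as compact through the Heine--Borel theorem, and boundedness alone would not suffice. For example, deleting a point outside the clouds from a circle does not change $\Enc$, yet it makes $\Ec$ finite on some functions that jump at that point.
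\end{remark}

\paragraph{Proof outline.}
Lemma~\ref{lem:mvi} is a mean value inequality in $\R^k$, and Lemma~\ref{lem:discrete} reads it in a chart. Lemma~\ref{lem:limit} passes to the limit; it gives both the liminf inequality and compactness. Lemmas~\ref{lem:smooth} and~\ref{lem:approx} give the limsup inequality.

\subsection{$\Gamma$-Convergence of Functionals}

\subsubsection{A Non-Local Mean Value Inequality}

\begin{lemma}\label{lem:mvi}
Let $\zeta$ be a kernel, $f:\R^k\to\R$ a bounded Borel function, $s>0$ and $L\ge0$. Suppose that
\[
\int_{\R^k}\zeta(|z|)\,|f(x+sz)-f(x)|^p\,dz\le(sL)^p
\]
for every $x$ on the segment $[a,b]$. Then, with $C$ depending only on $\zeta$, $k$ and $p$,
\[
\sigma_\zeta\,|f(b)-f(a)|\le L\,\bigl(|b-a|+Cs\bigr).
\]
\end{lemma}

\begin{proof}
Replacing $f$ by $f(s\,\cdot)/s$ and applying a rigid motion, we may assume that $s=1$, $a=0$ and $b=\ell e_1$ with $\ell\ge0$. Write $z=(z_1,z')$ and define
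\[
\psi(z)=\zeta(|z|)\,|z_1|^{p-1}\operatorname{sgn}z_1,\qquad
K(z)=\int_{z_1}^\infty\psi(t,z')\,dt,\qquad
F(t)=\int K(z)f(te_1+z)\,dz .
\]
Since $\psi$ is odd in $z_1$, we have $\int\psi=0$ and $K(z)=\int_{|z_1|}^\infty\zeta(|(t,z')|)\,t^{p-1}dt$. By (K2) and (K3), $0\le K(z)\le r_\zeta^p\,\zeta(|z|)$. Integration by parts in $z_1$ gives $\int K=\int z_1\psi=\sigma_\zeta^p$.

From $K(z-\ell e_1)-K(z)=\int_0^\ell\psi(z-te_1)\,dt$, Fubini's theorem and $\int\psi=0$, we get
\[
|F(\ell)-F(0)|=\Bigl|\int_0^\ell\!\!\int\psi(z)\bigl(f(te_1+z)-f(te_1)\bigr)\,dz\,dt\Bigr|\le\sigma_\zeta^{p-1}L\,\ell .
\]
The last step is H\"older's inequality for the measure $\zeta(|z|)\,dz$. The same inequality gives, for $t\in\{0,\ell\}$,
\[
|F(t)-\sigma_\zeta^pf(te_1)|\le r_\zeta^p\int\zeta(|z|)\,|f(te_1+z)-f(te_1)|\,dz\le r_\zeta^p\Bigl(\int\zeta(|z|)\,dz\Bigr)^{1-1/p}L .
\]
Add the three estimates and divide by $\sigma_\zeta^{p-1}$.
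\end{proof}

For $p=2$ one finds $K(z)=\int_{|z|}^\infty t\,\zeta(t)\,dt$, which up to normalization is the smoothing kernel of \cite{BIK,GGHS}.

\begin{lemma}\label{lem:discrete}
Let $x_0\in\M$. Put $m=1$ if $x_0\notin\partial\M$ and $m=2$ otherwise, and let $\theta>m$. There are a neighborhood $V$ of $x_0$ in $\M$ and constants $C,n_0$ such that
\begin{equation}\label{eq:discrete}
\kappa\,|u(T_nx)-u(T_ny)|\le\theta\,E_n(u)\,\bigl(|x-y|+Cs_n\bigr)
\end{equation}
for all $n\ge n_0$, all $u:\M_n\to\R$ and all $x,y\in V$.
\end{lemma}

\begin{proof}
For $\lambda>1$ close to $1$, the function $\zeta(t)=\eta(\lambda t+\lambda-1)$ is a kernel that vanishes outside $[0,r_\eta]$. By dominated convergence $\sigma_\zeta\to\sigma_\eta$ as $\lambda\downarrow1$, so we can fix $\lambda$ with
\begin{equation}\label{eq:lambda}
\lambda\,(m\lambda^{k+1})^{1/p}\,\sigma_\eta/\sigma_\zeta\le\theta .
\end{equation}
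Take a $\lambda$-chart $\phi$ at $x_0$. If $x_0\in\partial\M$, extend $\phi$ to $B_r$ by even reflection across $\partial H$. In both cases $\phi:B_r\to\M$ is $\lambda$-Lipschitz, and $\mathcal L^k(\phi^{-1}(S))\le m\lambda^k\nu(S)$ for Borel sets $S\subset\M$. By (T1) and (T2), for large $n$ the map $\Phi=T_n\circ\phi$ satisfies
\[
|\Phi(b)-\Phi(a)|\le\lambda|b-a|+(\lambda-1)s_n,\qquad
\mathcal L^k(\Phi^{-1}(y))\le m\lambda^{k+1}\frac{\nu(\M)}{|\M_n|}\quad(y\in\M_n).
\]
We may also assume that $r_\eta s_n<r/2$. Let $f=u\circ\Phi$ on $B_r$ and $f=0$ elsewhere. For every $a\in B_{r/2}$, substitute $b=a+s_nz$ and use these two bounds in turn, the first together with (K2):
\begin{align*}
\int\zeta(|z|)\,|f(a+s_nz)-f(a)|^p\,dz
&\le\int_{B_r}\eta_{s_n}(|\Phi(b)-\Phi(a)|)\,|u(\Phi(b))-u(\Phi(a))|^p\,db\\
&\le m\lambda^{k+1}\nu(\M)\,\bigl(s_nE_n(u)\bigr)^p .
\end{align*}
So Lemma~\ref{lem:mvi} applies to every segment in $B_{r/2}$, with $L=(m\lambda^{k+1}\nu(\M))^{1/p}E_n(u)$. Let $V=\phi(B_{r/2}\cap H)$. Points $x,y\in V$ have preimages $a,b\in B_{r/2}\cap H$ with $|a-b|\le\lambda|x-y|$. Lemma~\ref{lem:mvi} and \eqref{eq:lambda} now give \eqref{eq:discrete}.
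\end{proof}

\subsubsection{Discrete to Continuum Convergence}

Admissibility is inherited by subsequences, so everything below also holds along any subsequence of indices.

\begin{lemma}\label{lem:limit}
Suppose that $\Enc(u_n)\le\Lambda<\infty$ for all $n$, and that $(u_n)$ converges pointwise on a dense set $D\subset\M$. Then $(u_n)$ converges uniformly on $\M$ to a function $u$ with $\kappa\,\Ec(u)\le\Lambda$.
\end{lemma}

\begin{proof}
Cover $\M$ by finitely many of the neighborhoods that Lemma~\ref{lem:discrete} provides for $\theta=3$, and let $\rho_0$ be a Lebesgue number of this cover. There is a constant $C'$ such that, for large $n$,
\begin{equation}\label{eq:equi}
|u_n(x)-u_n(y)|\le C'(|x-y|+s_n)\qquad\text{whenever }|x-y|<\rho_0 .
\end{equation}
For $0<\rho<\rho_0$, comparison with a finite $\rho$-net contained in $D$ gives $\limsup_{n,l\to\infty}\sup_\M|u_n-u_l|\le2C'\rho$. Hence $(u_n)$ converges uniformly. The limit $u$ equals $g$ on $\cO$, and it is locally Lipschitz by \eqref{eq:equi}.

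Let $x_0\notin\partial\M$ and $\theta>1$. Letting $n\to\infty$ in \eqref{eq:discrete} shows that $\kappa|u(x)-u(y)|\le\theta\Lambda|x-y|$ near $x_0$. Thus $\kappa|\nabla_\M u|\le\Lambda$ at every interior point where $u$ is differentiable, and so almost everywhere.
\end{proof}

\begin{lemma}\label{lem:smooth}
If $v\in C^1(\R^d)$, then $\limsup_nE_n(v)\le\kappa\max_\M|\nabla v|$.
\end{lemma}

\begin{proof}
Let $x_n\in\M_n$ attain the maximum in $E_n(v)$. Pass to a subsequence that realizes the limsup and along which $x_n\to x_0\in\M$. By (T2),
\[
E_n(v)^p=\frac{1+o(1)}{\nu(\M)}\int_\M\eta_{s_n}(|T_ny-x_n|)\,\Bigl|\frac{v(T_ny)-v(x_n)}{s_n}\Bigr|^p\,d\nu(y).
\]
Take a $2$-chart $\phi$ at $x_0$, let $A=D\phi(0)$, and for large $n$ write $x_n=\phi(a_n)$, where $a_n\to0$. By (T1), for large $n$ the integrand vanishes unless $|y-x_n|\le2r_\eta s_n$. We can therefore substitute $y=\phi(a_n+s_nz)$, with $z$ in
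\[
Z_n=\{z\in\R^k:\ |z|\le4r_\eta,\ a_n+s_nz\in H\}.
\]
Since $\phi$ and $v$ are $C^1$ and (T1) holds, we have uniformly in $z\in Z_n$
\[
d\nu(y)=(1+o(1))\,s_n^k\,dz,\qquad
\frac{T_ny-x_n}{s_n}=Az+o(1),\qquad
\frac{v(T_ny)-v(x_n)}{s_n}=\xi\cdot z+o(1),
\]
where $\xi=A^{T}\nabla v(x_0)$. As $\eta$ is uniformly continuous and $|Az|=|z|$, the integral equals
\[
\int_{Z_n}\eta(|z|)\,|\xi\cdot z|^p\,dz+o(1)\le\sigma_\eta^p|\xi|^p+o(1)\le\sigma_\eta^p|\nabla v(x_0)|^p+o(1).\qedhere
\]
\end{proof}

The next lemma is the usual smoothing by a partition of unity, arranged so that the labels are kept.

\begin{lemma}\label{lem:approx}
Let $L=\Ec(u)<\infty$ and $\varepsilon>0$. There is $v\in C^\infty(\R^d)$ with $v=g$ on $\cO$ such that $|v-u|\le\varepsilon$ and $|\nabla v|\le L+\varepsilon$ on $\M$.
\end{lemma}

\begin{proof}
Choose $\lambda>1$ with $\lambda^2L<L+\varepsilon$. Cover $\M$ by finitely many images $U_i$ of $\lambda$-charts, each containing at most one point of $\cO$. Take non-negative $\chi_i\in C_c^\infty(\R^d)$ with $\M\cap\operatorname{supp}\chi_i\subset U_i$ and $\sum_i\chi_i=1$ near $\M$.

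By \eqref{eq:loclip}, McShane's formula \cite{McShane}, $x\mapsto\inf_{y\in U_i}\bigl(u(y)+\lambda^2L|x-y|\bigr)$, defines a $\lambda^2L$-Lipschitz function on $\R^d$ that equals $u$ on $U_i$. Given $\tau>0$, mollify it and add a constant to obtain $v_i\in C^\infty(\R^d)$ with
\[
|\nabla v_i|\le\lambda^2L,\qquad |v_i-u|\le\tau\ \text{ on }U_i,\qquad v_i=g\ \text{ on }U_i\cap\cO .
\]
Then $v=\sum_i\chi_iv_i$ equals $g$ on $\cO$, and $|v-u|\le\tau$ on $\M$. Since $\sum_i\nabla\chi_i=0$ on $\M$, we also have there
\[
|\nabla v|=\Bigl|\sum_i\chi_i\nabla v_i+\sum_i(v_i-u)\nabla\chi_i\Bigr|\le\lambda^2L+\tau\sum_i\|\nabla\chi_i\|_\infty .
\]
It remains to take $\tau$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
\emph{Liminf inequality.} Let $u_n\to u$ in $L^\infty(\M)$ and $\liminf_n\Enc(u_n)<\Lambda<\infty$. Along a subsequence, $\Enc(u_n)\le\Lambda$. This subsequence converges to $u$ almost everywhere, hence on a dense set. Lemma~\ref{lem:limit} gives $\kappa\,\Ec(u)\le\Lambda$.

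\emph{Limsup inequality.} We may assume that $L=\Ec(u)<\infty$. Let $v^j$ be given by Lemma~\ref{lem:approx} with $\varepsilon=1/j$. By (T1) and Lemma~\ref{lem:smooth}, there are $n_1<n_2<\cdots$ such that, for $n\ge n_j$,
\[
\|v^j\circ T_n-u\|_{L^\infty}\le2/j,\qquad \Enc(v^j\circ T_n)=E_n(v^j)\le\kappa\,(L+2/j).
\]
Take $u_n=v^j\circ T_n$ for $n_j\le n<n_{j+1}$.
\end{proof}

\begin{remark}\label{rem:cone}
The smoothing cannot be omitted. The February 2022 version of \cite{GLLS} uses $u\circ T_n$ as the recovery sequence. Take a domain $\Omega$ of dimension $d\ge2$, a labeled point $x_0\in\Omega$, the function $u(x)=|x-x_0|$ and $g=u|_\cO$, so that $\Ec(u)=1$. The substitution in Lemma~\ref{lem:smooth}, applied to the sum at the vertex $x_0$, gives
\[
\liminf_nE_n(u)^p\ge\frac1{\nu(\Omega)}\int_{\R^d}\eta(|z|)\,|z|^p\,dz>\kappa^p .
\]
So $u\circ T_n$ does not satisfy the limsup inequality.
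\end{remark}

\subsection{Compactness}

\begin{lemma}\label{lem:compact}
A bounded sequence $(u_n)$ in $L^\infty(\M)$ with $\limsup_n\Enc(u_n)<\infty$ is relatively compact.
\end{lemma}

\begin{proof}
By the diagonal argument, every subsequence has a further subsequence with bounded energies that converges on a countable dense subset of $\M$. By Lemma~\ref{lem:limit}, it converges uniformly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
We follow the standard argument \cite[Theorem~1.21]{Braides}. The number $e=\kappa\inf\Ec$ is finite, because finitely many labels can be interpolated by a smooth function. The limsup inequality gives $\limsup_n\inf\Enc\le e$. Hence $\limsup_n\Enc(u_n)\le e$, and $(u_n)$ is relatively compact by Lemma~\ref{lem:compact}. If $u_{n_j}\to u$, the liminf inequality gives
\[
e\le\kappa\,\Ec(u)\le\liminf_jE_{n_j,\mathrm{cons}}(u_{n_j})\le\limsup_jE_{n_j,\mathrm{cons}}(u_{n_j})\le e .
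\]
So $u$ minimizes $\Ec$, and the energies tend to $e$ along $(n_j)$. Every subsequence contains a convergent one, and therefore $\Enc(u_n)\to e$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

A bound on the functional of \cite{GLLS} is a local Lipschitz bound up to an error of order $s_n$, with an asymptotically sharp constant in the interior. This fact and a Taylor expansion prove the consistency theorems on compact $C^1$ manifolds, including closures of bounded $C^1$ domains. Like the theorems of \cite{GLLS}, ours concern the functional \eqref{eq:mixed} without the optional quadratic regularization, and they give no rate of convergence. Since Lemma~\ref{lem:mvi} is quantitative, it may be useful for proving rates for the minimal values under stronger regularity assumptions.

\section{Appendix}

\subsection{Admissible Maps for Random Samples}

The following construction is essentially that of Caroccia, Chambolle and Slep\v{c}ev \cite[Section~3]{CCS}. It is not used in the proofs above. Its condition on $s_n$ follows from $\delta_n/s_n\to0$.

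\begin{proposition}\label{prop:maps}
Let $\M_n$ consist of $\cO$ and the first $N_n-|\cO|$ terms of an i.i.d.\ sequence with law $\nu/\nu(\M)$, where $N_n$ is strictly increasing. If $s_n\to0$ and $N_ns_n^k/\ln N_n\to\infty$, then admissible maps exist with probability one.
\end{proposition}

\begin{proof}
Choose $h_n=o(s_n)$ with $N_nh_n^k/\ln N_n\to\infty$. The Voronoi regions of a maximal $h_n$-separated subset of $\M$, with ties broken in a fixed order, partition $\M$ into Borel sets $P$ of diameter at most $2h_n$. Each $P$ contains all points of $\M$ at distance less than $h_n/2$ from its center. A finite cover by $2$-charts shows that $\nu(P)\ge ch_n^k$, with $c>0$ independent of $n$. In particular there are $O(N_n)$ regions.

The number $X$ of random points in $P$ is binomial. For $0<\gamma<1$, Chernoff's bound states that
\[
\mathbb P\bigl(|X-\mathbb EX|\ge\gamma\,\mathbb EX\bigr)\le2e^{-\gamma^2\mathbb EX/3},
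\]
which is at most $N_n^{-3}$ for large $n$. Take a union bound over $P$ and apply the Borel--Cantelli lemma for $\gamma=\frac12,\frac13,\dots$. The labeled points change each count by at most $|\cO|$. Hence, almost surely,
\[
|\M_n\cap P|=(1+o(1))\,N_n\,\nu(P)/\nu(\M)\qquad\text{uniformly in }P.
\]
For large $n$, split each $P$ into $|\M_n\cap P|$ Borel sets of equal measure, each containing one point of $\M_n$. This is possible because $\nu$ has no atoms. Let $T_n$ send each of these sets to its point. Then (T1) and (T2) hold.
\end{proof}

\end{document}
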